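# Gerrymandering Fine Planar Maps with Nearly Equal Districts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many seats a party can win when a planar map must be divided into $k$ connected districts whose populations agree up to a given tolerance. The known approximation algorithms for gerrymandering planar graphs omit the population requirement and win with single-vertex districts. We give an approximation scheme that respects it.

The scheme applies to *fine* maps. These are drawn in an $N\times N$ square so that counties have diameter at most one and every axis-parallel strip of unit width holds an $O(1/N)$ share of the population. We assume a fixed number of candidates, and that the party can win a fixed fraction of the districts by a fixed margin. The running time is quasi-polynomial in general. It is polynomial if each unit square meets boundedly many counties. In that case, for fixed tolerance, $k$ may be as large as a small constant times $N$, and for fixed $k$ and large $N$ the output is within one seat of optimal.

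Under the same assumptions, we show that the optimal seat share is approximately the value of a problem with only two regions. Finally, unless P = NP, the lost seat cannot be recovered, the margin assumption cannot be dropped, and $k$ cannot be raised to $12N$, even on the square grid.

## 1 Introduction

Electoral districts are commonly required to be contiguous and to have nearly equal populations. A party that draws the lines wants as many seats as these two rules allow. Anyone who assesses the rules wants to know that number too.

Dippel, Dupré la Tour, Niu, Roy and Vetta [10] began the study of approximation algorithms for this problem on planar graphs. Their algorithms enforce contiguity, but each district they win is a single county. They close by asking whether there is an approximation algorithm when districts must have roughly equal sizes.

On arbitrary planar graphs it is NP-hard even to decide whether such a districting exists [11]. However, a territory is usually divided into a few districts made of very many small units. We answer the question in this regime.

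Small units do not make contiguity harmless. Take a grid of equally populated counties, in which a county votes blue when both its coordinates are multiples of three and votes red otherwise. Without contiguity, blue can win about $2/9$ of a large number of seats. With contiguity it wins no district of more than one county, because each blue county needs its own red neighbor in the district. So the optimum depends on the map at its smallest scale.

### 1.1 The Equal-Population Model

A *map* of side $N$ is a finite plane graph $H$ drawn with polygonal edges in $[0,N]^2$. It includes the boundary of the square, and every edge separates two different faces. The $n$ bounded faces are the *counties*. Two counties are adjacent if they share an edge, and this defines a planar graph $G$. The drawing is part of the input. Other simply connected territories can first be deformed to a square. Distances in the plane are $\ell_\infty$ distances, and logarithms have base two.

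There are $c\ge2$ candidates, and candidate 1 is *blue*. Each county $v$ has a vote vector $x(v)\in\mathbb Q_{\ge0}^c$ and population $p(v)=\|x(v)\|_1$. Both extend to sets by addition, and the total population is $1$. The weighted model of [7, 10] is the case in which each county supports one candidate. Put
$$\operatorname{lead}(z)=\min_{i\ne1}\,(z_1-z_i).$$
This function is concave, positively homogeneous and $1$-Lipschitz in $\ell_1$. The lead of a set $U$ is $\operatorname{lead}(x(U))$, and blue *wins* $U$ if it is positive.

> **Equal-Population Gerrymandering.** We are given a map, an integer $k$ and a tolerance $\tau\in(0,\frac12]$. A *plan* is a partition of $G$ into $k$ connected districts, each with population in $[\frac{1-\tau}k,\frac{1+\tau}k]$. Find a plan in which blue wins the maximum number $w_{OPT}$ of districts.

A map is **$\Lambda$-fine** if

- every county has diameter at most $1$, and
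- the counties meeting any horizontal or vertical strip of width $1$ have population at most $\Lambda/N$.

Its **crowding** $\nu$ is the largest number of counties that meet an axis-parallel unit square. The $N\times N$ grid with equal populations is $2$-fine and has crowding $4$. Fine maps may have enclaves, cut vertices, large degrees and counties of very different sizes.

An instance is **$\varepsilon$-safe** if some plan has at least $\varepsilon k$ districts with lead at least $\varepsilon/k$ each. This plan is not given to the algorithm. Nothing is assumed about the margins in an optimal plan.

### 1.2 Our Contribution

**Approximate solutions.** Our main result is Theorem 4. Fix $c$, $\Lambda$ and $\varepsilon$. On an $\varepsilon$-safe instance with a $\Lambda$-fine map, we find a plan that wins at least
$$\lfloor(1-\varepsilon)\,w_{OPT}\rfloor$$
districts, provided $k\le\kappa\tau N/\log(2\nu)$ for a constant $\kappa>0$. The plan obeys the same tolerance and the same winning rule as the optimum. The running time is polynomial for bounded crowding and quasi-polynomial always.

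For fixed $k$ in this range, we lose at most one seat as soon as a single district can be won by a fixed margin (Corollary 5). On the grid with fixed tolerance, the range covers every $k=o(\sqrt n)$.

**The optimal seat share.** Let $\pi^*$ be the largest population of a connected set that blue wins and whose complement is connected or empty. Under the same hypotheses, and for $k\ge2$, the share $w_{OPT}/k$ is within $\tau/2+\varepsilon+1/k$ of $\pi^*$ (Theorem 11). So a single quantity, independent of $k$, describes the power of the gerrymanderer.

**Hardness.** Three features of the main result are necessary unless P = NP, even for two candidates on the grid (Theorem 3). One seat must be lost. Without safety, it is hard to tell whether blue can win no seats or $\lfloor k/2\rfloor$ seats. At $k=12\sqrt n$, the guarantee is hard to achieve even with safety.

Our results are asymptotic and the constants are very large. We impose no compactness requirement.

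### 1.3 Background and Related Work

Gerrymandering over graphs was introduced by Cohen-Zemach, Lewenberg and Rosenschein [7]. Its exact complexity has mostly been studied on paths and trees [3, 14, 15]. The closest work is that of Dippel et al. [10]. Their exact algorithm allows size bounds, but needs bounded treewidth. Their approximation algorithm wins $\lfloor w_{OPT}/O(c)\rfloor$ districts on unweighted planar graphs, without size bounds.

With population constraints, Chatterjee and DasGupta [4] prove hardness for fairness objectives on polygonal maps. Cohen-Addad, Klein and Marx [6] treat a compactness objective on planar graphs of small branchwidth. Dharangutte et al. [9] and Chen et al. [5] approximate packings of districts with a prescribed composition. Their planar algorithms concern districts of bounded radius, which need not cover the map. In continuous models, contiguity is a weak constraint [18, 19], but there voters can be separated arbitrarily finely. We know of no earlier approximation scheme for seat maximization with population bounds on grids.

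Our rerouting lemma (Lemma 1) adapts the logarithmic irrelevant-vertex bound of Gahlawat, Rathod and Zehavi [12], which builds on Adler et al. [1]. We follow their strategy of minimizing the number of edges off a family of concentric cycles. We need a version for systems of paths, and we prove it in full. We also use Baker's layering [2], Park and Phillips's encoding of face weights by edge weights [16], and three standard devices: heavy paths, Shapley–Folkman rounding and an energy-increment argument.

## 2 Splitting a Disc Along a Single Path

The border between winning and losing districts may pass through a small area many times. In this section we show that one path can reproduce this pattern outside a thin margin.

An edge or face is *inside* a cycle $C$ if its interior lies in the open disc bounded by $C$. A *chord* of $C$ is a path with distinct ends on $C$ that otherwise lies in this open disc. A chord divides the counties inside $C$ into two *sides*. Each side is connected and has an edge of $C$ on its border. A *split* of $C$ is a side of a chord, the set of all counties inside $C$, or the empty set.

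**Lemma 1.** *Let $C_0,\dots,C_r$ be cycles of a plane graph, each lying in the open disc of the next. Suppose at most $s$ faces are inside $C_r$, and $r\ge7\log s+14$. Let $X$ be a union of vertex-disjoint paths in the closed disc of $C_r$, with all their ends on $C_r$. If $X$ has an edge inside $C_0$, then some chord of $C_r$ has exactly the same edges inside $C_0$ as $X$.*

*Proof.* The *cost* of such a path system is the number of its edges that lie on no $C_j$. Replace $X$ by a system of least cost with the same edges inside $C_0$.

Cut $X$ at its vertices on $C_0\cup C_r$. The pieces that run through the open annulus between these two cycles are *arcs*. No arc has both ends on $C_r$, since it could be deleted. Call an arc a *bay* if both its ends are on $C_0$, and a *river* otherwise.

*Step 1: there is no ladder.* A *ladder* consists of three arcs $P_1,P_2,P_3$ and six paths $T_1,\dots,T_6$ from $P_1$ to $P_3$. These six paths lie on distinct cycles $C_j$ with $0<j<r$. The interior of each meets $P_2$ and no other part of $X$.

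Suppose a ladder exists. Let $u,v$ be the first and last vertices of $P_2$ on $T_i$. Replacing $P_2[u,v]$ by $T_i[u,v]$ gives a valid system. Hence $P_2[u,v]$ has cost zero and lies on the same cycle as $T_i$. It avoids the ends of $T_i$, so it equals $T_i[u,v]$. Thus $T_i$ consists of a *rung* from $P_1$ to $P_2$, a subpath of $P_2$, and a rung from $P_2$ to $P_3$. Number the $T_i$ in their order along $P_2$.

Given two rungs between the same two arcs, a *switch* adds the rungs and deletes the two subpaths between their ends. It creates no new path ends. It lowers the cost, because the deleted subpaths join different cycles.

Switch $P_1$ and $P_2$ using $T_3$ and $T_4$. By minimality, this creates a cycle. The two new rungs cannot both lie on cycles. Otherwise the remainder of $X$ would join their four ends in pairs, and restoring the deleted subpaths would give a cycle in $X$. So there is exactly one cycle $Z$, and it contains exactly one new rung.

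It follows that $Z$ contains exactly one of two stretches of $P_2$: the stretch from $T_1$ to $T_2$, or the stretch from $T_5$ to $T_6$. If $P_3$ lies on $Z$, choose the stretch that does not. Otherwise choose the stretch that does. Switching this stretch with $P_3$ splices $Z$ into a path. The result is a valid system of smaller cost, a contradiction.

*Step 2: bays are low.* A bay $P$ and a subpath of $C_0$ bound a closed disc $D(P)$ in the annulus. Two such discs are nested or have disjoint interiors. The *children* of $P$ are the maximal bays nested in it. The *height* of $P$ is the largest $j$ such that $P$ meets $C_j$. No $C_j$ is contained in $D(P)$, so a bay nested in $P$ is no higher than $P$.

If $P$ has height greater than $j\ge1$, then it has a child of height at least $j$. Indeed, a subpath of $C_j$ runs through the interior of $D(P)$ and has distinct ends on $P$. If no child reaches $C_j$, we can reroute $P$ along this subpath. This lowers the cost, since otherwise all of $C_j$ would lie in $D(P)$.

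Now let $P_1$ have height at least $j+7$, where $j\ge1$. It has a child $P_2$, which has a child $P_3$ of height at least $j+5$. Suppose all other children of $P_1$ and $P_2$ have height below $j$. Each of $C_j,\dots,C_{j+5}$ meets $P_3$ and leaves $D(P_1)$. So each contains a path from $P_3$ to $P_1$ whose interior meets $P_2$ and no other arc. These paths form a ladder.

Hence $D(P_1)$ contains two bays of height at least $j$ whose discs have disjoint interiors. By induction, the disc of a bay of height at least $7i+1$ contains at least $2^i$ faces. With $i=\lfloor\log s\rfloor+1$, every bay has height at most $7i$, and $7i+6<r$.

*Step 3: there are at most two rivers.* Otherwise choose three rivers $P_1,P_2,P_3$ that are consecutive around the annulus. Each of $C_{7i+1},\dots,C_{7i+6}$ avoids all bays and crosses the region between $P_1$ and $P_3$ that contains $P_2$. This gives a ladder.

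The edges of $X$ inside $C_r$ form chords of $C_r$, and each chord contains two rivers. So there is exactly one chord. ∎

We also need to optimize over splits. The next lemma is proved in Appendix A.

**Lemma 2.** *Fix $\delta>0$. Let $C$ be a cycle of a map with $s$ counties inside it, and let $f$ assign rational values of either sign to these counties. One can find a split $A$ such that*
$$f(A)\ \ge\ f(A')-\delta\sum_v|f(v)|\quad\text{for every split }A',$$
*in time $2^{O(\log^4(2s))}$ times a polynomial in the input size.*

## 3 On the Hardness of Gerrymandering the Grid

Before giving the algorithm, we show what it cannot be expected to do.

**Theorem 3.** *Fix $\tau\in(0,\frac12]$. The following are NP-hard on the $N\times N$ grid with two candidates and equally populated counties.*

1. *For any fixed $k\ge2$, deciding whether $w_{OPT}=k$ on $\frac18$-safe instances.*
2. *For any fixed $k\ge2$, distinguishing $w_{OPT}=0$ from $w_{OPT}\ge\lfloor k/2\rfloor$.*
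3. *For any fixed integer $B\ge7$ and $k=BN$, distinguishing $w_{OPT}\le3k/B$ from $w_{OPT}\ge k/2$ on $\frac1B$-safe instances.*

*Proof.* We describe a county by an integer *margin* $f(v)\in[-Q,Q]$, and give it the vote vector $(Q+f(v),\,Q-f(v))/(2QN^2)$. Margins not specified below are zero.

We reduce from the rectilinear Steiner tree problem. Given a set $S$ of terminals in the grid graph on $\{0,\dots,t\}^2$, it asks whether a tree with at most $b$ edges contains $S$. This is NP-hard with $t$ in unary [13]. We may assume that a terminal lies in column $0$ and that $b<(t+1)^2$. A smaller tree can then be grown to have exactly $b$ edges.

*The gadget.* Take a block of $(2t+1)^2$ counties, one for each vertex, edge and bounded face of this grid graph. Surround it by a ring of counties. The *gate* is the ring county immediately left of a chosen terminal in column $0$. Put $M=2b+2$ and assign these margins:

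- $M-1$ to the terminals, and $-1$ to all other vertex and edge counties;
- $-M(|S|-1)$ to the gate;
- $-M|S|$ to the face counties and the other ring counties.

Call the gadget $\Gamma$, and choose $Q>2+\sum_{v\in\Gamma}|f(v)|$.

In a yes-instance, let $A$ consist of the gate and the $2b+1$ counties of a tree with $b$ edges. Then $A$ is connected and $f(A)=1$. Also $\Gamma\setminus A$ is connected. Indeed, a tree does not separate the plane, so every face county reaches the ring through face counties and unused edge counties. The unused vertex and edge counties attach to these.

In a no-instance, every connected set $D\not\subseteq\Gamma$ has $f(D\cap\Gamma)\le0$. This is clear if $D$ misses $\Gamma$ or contains a county of margin $-M|S|$. Otherwise $D\cap\Gamma$ is the gate together with a connected, possibly empty, set of vertex and edge counties. If it misses a terminal, the gate cancels the others. If it contains all terminals, its margin is at most $M-(2b+3)<0$.

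Below, $N$ is polynomial and large enough that a gadget has less than $\tau$ times the average population of a district.

*Part 2.* Cut the grid into $k$ equal vertical strips. Place a gadget in each even strip, touching only its left border. In a yes-instance, move each copy of $A$ to the strip on its left. This wins $\lfloor k/2\rfloor$ districts. In a no-instance, no district has positive margin.

*Part 1.* Use the same strips, with $4k$ dividing $N$. Give every county in the top quarter of the grid margin $Q$, and every county in the bottom quarter margin $-Q$. In the middle half, place one gadget in strip 2 as before. Also place $k-1$ *special* counties there: one of margin $2-f(\Gamma)$ in strip 2, and one of margin $1$ in each later strip. The total margin is $k$. The plan of $k$ horizontal strips shows that the instance is $\frac18$-safe.

In a yes-instance, moving $A$ to strip 1 gives every district margin $1$. Conversely, if blue wins all $k$ districts, each has margin exactly $1$. One of them has no special county. In a no-instance its margin is a multiple of $Q$ plus an integer in $(2-Q,0]$, so it is not $1$.

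*Part 3.* Let $N=B\ell^2$ with $\ell$ even, and cut the grid into $k$ blocks of size $\ell\times\ell$. Give margin $Q$ to the counties in the leftmost $N/B$ columns. These fill $k/B$ blocks, so the instance is $\frac1B$-safe. Pair the other blocks horizontally, and put a gadget in the right block of each pair as before.

In a yes-instance, blue wins at least $k/2$ districts. In a no-instance, every winning district meets the leftmost $N/B$ columns. At most $2k/B$ districts lie entirely in these columns. Every other winning district contains a county of column $N/B$, so there are at most $N=k/B$ of those. ∎

## 4 An Approximation Scheme for Fine Maps

We now state the main result.

**Theorem 4.** *Fix $c$, $\Lambda$ and $\varepsilon\in(0,1)$. There are a constant $\kappa>0$ and a deterministic algorithm with the following guarantee. Given a $\Lambda$-fine map of side $N$ and crowding $\nu$, a tolerance $\tau\in(0,\frac12]$, and*
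$$k\le\frac{\kappa\,\tau N}{\log(2\nu)},$$
*it returns a plan in time $2^{O(\log^4(2\nu))}$ times a polynomial in the input size. If the instance is $\varepsilon$-safe, blue wins at least $\lfloor(1-\varepsilon)w_{OPT}\rfloor$ districts of this plan.*

**Corollary 5.** *Fix $c,\Lambda,k,\tau$ and $\varepsilon>0$. Consider $\Lambda$-fine maps for which $N/\log(2\nu)$ is sufficiently large. If some plan has one district with lead at least $\varepsilon/k$, then a plan winning at least $w_{OPT}-1$ districts can be found in the time stated above.*

*Proof.* Apply Theorem 4 with $\min\{\varepsilon,1/(k+1)\}$ in place of $\varepsilon$. ∎

We first reduce Theorem 4 to the construction of a linear order on the map. A *chain* is a partition of $G$ into nonempty connected *pieces*
$$W_1,\dots,W_m,R_m,\dots,R_1$$
in which consecutive pieces are adjacent. Call a set $U$ *attainable* if it is a union of parts of some partition of $G$ into at most $k$ connected sets. Let $\mathcal Z$ be the convex hull of the vote vectors of attainable sets. The next lemma says that every vector of $\mathcal Z$ can be spread almost evenly along a chain.

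**Lemma 6.** *Fix $c$, $\Lambda$ and $\eta>0$. There is a constant $K$ with the following property. Given a $\Lambda$-fine map and $k\le N/(K\log(2\nu))$, one can compute, in the time stated in Theorem 4, a list of chains such that:*

1. *every piece has population at most $g:=K\log(2\nu)/N$;*
2. *for every $z\in\mathcal Z$, some chain in the list satisfies $\sum_{j=1}^m\|x(W_j)-z/m\|_1\le\eta$.*

To use it, set
$$\theta=\varepsilon^2/8,\qquad\gamma=\theta\varepsilon^2,\qquad\eta=\gamma\varepsilon^2/8,\qquad\kappa=\eta/K.$$
Then $g\le\eta\tau/k$. For real $t\in[0,k]$, define
$$\sigma(t)=\frac{t-\tau\min\{t,k-t\}}k.$$
Any $t$ districts of a plan have total population at least $\sigma(t)$. The slope of $\sigma$ is at least $1/(2k)$.

Put $s_i=\sigma(i)+g\min\{i,k-i\}$. Cut each chain into $k$ intervals. For $i<k$, interval $i$ ends with the first piece at which the cumulative population reaches $s_i$. The last interval takes the remainder.

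Each difference $s_i-s_{i-1}$ lies in $[\frac{1-\tau}k+g,\frac{1+\tau}k-g]$, and each cut overshoots by less than $g$. So every chain yields a plan. The algorithm returns the best of these plans.

**Lemma 7.** *Suppose the instance is $\varepsilon$-safe. Let $U$ be an attainable set that blue wins, and let $w\in[0,k]$ be a real number with $p(U)\ge\sigma(w)$. Then some chain in the list yields a plan with at least $\lfloor w-\varepsilon^2k\rfloor$ wins. For this chain, blue wins $W=\bigcup_jW_j$, and $p(W)\ge p(U)-\varepsilon$.*

*Proof.* Safety gives an attainable set $U_0$ with lead at least $\varepsilon^2$. Put
$$z=(1-\theta)x(U)+\theta x(U_0)\in\mathcal Z.$$
Then $\operatorname{lead}(z)\ge\gamma$. Take the chain that Lemma 6 gives for $z$. The lead of $W$ is at least $\gamma-\eta>0$, and $p(W)\ge p(U)-\theta-\eta$. This proves the last assertion.

If $i\le w-\varepsilon^2k/2$, then
$$s_i\le\sigma(w)-\varepsilon^2/4+\eta\le p(W).$$
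So at least $\lfloor w-\varepsilon^2k/2\rfloor$ districts lie within $W$.

Let $D$ be one of them, made of $t$ pieces, and put $e_D=\|x(D)-tz/m\|_1$. We have $1/(2k)\le p(D)\le t/m+e_D$. If blue does not win $D$, then
$$e_D\ge\gamma\,\frac tm\ge\gamma\Big(\frac1{2k}-e_D\Big),$$
so $e_D\ge\gamma/(4k)$. Since $\sum_De_D\le\eta$, at most $\lfloor\varepsilon^2k/2\rfloor$ of these districts are not won. The claim follows from $\lfloor\alpha\rfloor-\lfloor\beta\rfloor\ge\lfloor\alpha-\beta\rfloor$. ∎

*Proof of Theorem 4.* Apply Lemma 7 to the union of the winning districts of an optimal plan, with $w=w_{OPT}$. Safety gives $w_{OPT}\ge\varepsilon k$, so $w-\varepsilon^2k\ge(1-\varepsilon)w_{OPT}$. ∎

The rest of this section proves Lemma 6. The construction has four phases. *Tiling* reduces any attainable set to one split in each of many small discs. *Mixing* finds splits with nearly the same total vote vector. *Averaging* groups the rows of discs into ribbons with similar totals. *Weaving* turns each ribbon into two pieces of the chain.

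Let $a\ge4$ be an integer, large in terms of $c,\Lambda,\eta$. Until the end of the section, $O(\cdot)$ hides only $c$ and $\Lambda$. Put $J=a^{2a^2+2}$. Choose an integer $L$ with
$$L\ge a(2r+10),\qquad\text{where }r=\lceil7\log(\nu L^2)\rceil+14.$$
We can take $L$ to be at most a constant, depending on $a$, times $\log(2\nu)$. We choose $K$ last, large enough that $kL/N\le1/(aJ)$.

We often use one geometric fact: *the counties meeting a connected open subset of the square form a connected set in $G$.* It holds because such a subset stays connected when the finitely many vertices of $H$ are removed.

**Phase I: Tiling.** Let $Y$ be the largest multiple of $J$ with $YL\le N$. From the bottom of the square, mark off $Y$ *rows* of height $L$. Leave a margin of width $4Y+10$ at each side of the square. Starting from the left margin, fill each row with as many $L\times L$ *tiles* as fit between the margins. For a tile $T$, let $T(t)$ be the open square of points of $T$ at distance greater than $t$ from its boundary.

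For $6\le t\le 6+2r$, take the counties meeting $T(t)$, and add those that they cut off from the outer face. This set and its complement are both connected in the planar dual of $H$. So the edges between them form a cycle. Its disc contains $T(t)$ and lies in the closure of $T(t-1)$.

Taking $t=6+2(r-j)$ gives nested cycles $C_0,\dots,C_r$ as in Lemma 1. Call the closed disc of $C_r$ the *disc* of $T$. It contains at most $\nu L^2$ counties. The counties inside $C_0$ form the *core* of $T$.

The points outside all the squares $T(6+2r)$ are covered by horizontal and vertical strips, each of width at least one. Their total width is $O(rN/L+Y+JL)=O(N/a)$. So the counties outside all cores have population $O(1/a)$. The counties meeting any one row have population $O(L/N)$.

**Lemma 8.** *For every attainable set $U$, there are splits $A_T$ of the discs with $\|\sum_Tx(A_T)-x(U)\|_1=O(1/a)$.*

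*Proof.* Let $\partial U$ be the subgraph of $H$ formed by the edges with exactly one side in $U$. All its degrees are even. It has at most $k+1$ faces, since each part of the partition lies in one face. By Euler's formula, its cycle space has dimension at most $k$. So it has at most $k$ vertices of degree greater than two, and at most $k$ disjoint cycles.

Discard the at most $2k$ discs that contain such a vertex or a cycle of $\partial U$, and choose their splits arbitrarily. Their population is $O(kL/N)=O(1/a)$.

In any other disc, $\partial U$ is a union of disjoint paths with ends on $C_r$. If it has no edge inside $C_0$, the empty or full split agrees with $U$ on the core. Otherwise Lemma 1 gives a chord with the same edges inside $C_0$. One side of this chord agrees with $U$ on the core. ∎

**Phase II: Mixing.** Let $\mathcal D=\{-1,-1+\frac1a,\dots,1\}^c$. For each tile $T$ and each $\lambda\in\mathcal D$, apply Lemma 2 to the disc of $T$, with $f(v)=\lambda\cdot x(v)$ and $\delta=1/a$. Call the resulting split $A_{T,\lambda}$. Form the Minkowski sum
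$$\mathcal P=\sum_T\operatorname{conv}\{x(A_{T,\lambda}):\lambda\in\mathcal D\}.$$

For each *target* in $\mathcal D$, find an $\ell_1$-nearest point of $\mathcal P$ by linear programming. Express this point as a sum of convex combinations, using a basic solution. For each tile, let $A_T$ be a split with positive coefficient. The remaining two phases build one chain for each target.

**Lemma 9.** *For every $z\in\mathcal Z$, some target gives $\|\sum_Tx(A_T)-z\|_1=O(1/a)$.*

*Proof.* Let $U$ be attainable and $\|\lambda\|_\infty\le1$. Round $\lambda$ to $\mathcal D$ and apply Lemmas 2 and 8. This gives
$$\max_{y\in\mathcal P}\lambda\cdot y\ \ge\ \lambda\cdot x(U)-O(1/a).$$
By separation, $x(U)$ is within $\ell_1$ distance $O(1/a)$ of $\mathcal P$. By convexity, so is $z$. For a target nearest to $z$, the computed point of $\mathcal P$ is therefore within $O(1/a)$ of $z$.

The system expressing that point has one equation per tile and $c$ further equations. A basic solution thus uses a single split in all but at most $c$ tiles. Rounding these tiles changes the total by $O(L/N)$. ∎

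**Phase III: Averaging.** Fix a target. Let $v_y$ be the sum of $x(A_T)$ over the tiles of row $y$, and put $z'=\sum_yv_y$. We have $\|v_y\|_2\le\beta$ for some $\beta=O(1/Y)$.

We will cut the rows into $q$ *bands* of $h=Y/q$ consecutive rows. In each band we skip $d=h/a$ rows and keep $m=h-d$. *Ribbon* $j$ consists of the $j$th kept row from the bottom of each odd band, and the $j$th kept row from the top of each even band. Let $u_j$ be the sum of $v_y$ over ribbon $j$.

**Lemma 10.** *In polynomial time we can choose $q$, with $a^2\le q\le J$, and the skipped rows, no two of them consecutive within a band, so that*
$$\sum_{j=1}^m\|u_j-z'/m\|_1=O(1/a).$$

*Proof.* Norms in this proof are Euclidean unless marked otherwise.

*Choosing the bands.* Cut the rows into $a^s$ equal intervals. Let $v^{(s)}_y$ be the average of $v$ over the interval containing $y$. By orthogonality,
$$\sum_{s=2,4,\dots,2a^2}\ \sum_y\|v_y^{(s+2)}-v_y^{(s)}\|^2\le\beta^2Y.$$
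There are $a^2$ values of $s$. By Cauchy–Schwarz, one of them satisfies
$$\sum_y\|v_y^{(s+2)}-v_y^{(s)}\|\le\beta Y/a.\tag{1}$$
Take $q=a^s$. Let $\mu_i$ be the average of $v$ over band $i$, so that $\sum_i\mu_i=z'/h$.

*The possible shifts.* Number the positions in a band $1,\dots,h$. For a shift $t\in\{0,\dots,d-1\}$, skip the $t$ positions $1,3,\dots,2t-1$ and the $d-t$ positions $h,h-2,\dots,h-2(d-t-1)$.

Call $j$ *central* if $d\le j\le m+1-d$. This range is symmetric under $j\mapsto m+1-j$. For central $j$, the $j$th kept position is $j+t$. So as $t$ varies, the row of band $i$ used by a central ribbon $j$ ranges over a window of $d$ consecutive rows. Let $\mu_{ij}$ be the average of $v$ over that window.

The window consists of whole intervals of level $s+2$, which have length $d/a$, and at most two partial ones. Replacing $v$ by $v^{(s+2)}$ therefore changes its average by at most $4\beta/a$. Each row lies in at most $d$ windows. With (1), this gives
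$$\sum_i\sum_{j\text{ central}}\|\mu_{ij}-\mu_i\|\le5\beta Y/a.\tag{2}$$

*Choosing the shifts.* Let $\xi_{ij}$ be the vector of the row that ribbon $j$ uses in band $i$, minus $\mu_{ij}$. It has norm at most $2\beta$, and its mean over the shifts of band $i$ is zero. For $i=1,\dots,q$ in turn, choose the shift of band $i$ that minimizes
$$\sum_{j\text{ central}}\Big\|\sum_{i'\le i}\xi_{i'j}\Big\|^2.$$
Averaging over shifts shows that this quantity grows by at most $4\beta^2m$ at each step. Cauchy–Schwarz then gives
$$\sum_{j\text{ central}}\Big\|\sum_i\xi_{ij}\Big\|\le2\beta m\sqrt q\le2\beta Y/a.\tag{3}$$

Fewer than $2d$ ribbons are not central, and each has $\|u_j-z'/h\|\le2\beta q$. Adding their contribution to (2) and (3) gives
$$\sum_j\|u_j-z'/h\|\le11\beta Y/a=O(1/a).$$
Finally, $m\|z'/h-z'/m\|_1\le1/a$. ∎

**Phase IV: Weaving.** The *shadow* of a curve is the set of counties meeting its open $\frac14$-neighborhood. Shadows are connected, and curves at distance at least $2$ have disjoint shadows.

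*Lanes.* In each kept row draw two horizontal *tracks*, at distance $1$ from its top and from its bottom. Number the $2m$ tracks of a band upward in odd bands and downward in even bands.

Join the tracks numbered $\ell$ into one snake, called *lane* $\ell$, which starts at the left of band 1. It climbs from an odd band to the next along the vertical line at distance $2\ell$ from the right side of the square. It climbs from an even band to the next at distance $2(2m+1-\ell)$ from the left side. These turns are nested and lie in the side margins, so distinct lanes are at distance at least $2$.

Odd lanes start at distance $1$ from the side of the square, and even lanes start at distance $5$. In the last band, even lanes stop at distance $1$ from the side and odd lanes stop at distance $5$.

Lanes $2j-1$ and $2j$ run along the two sides of every row of ribbon $j$. Initially let $W_j$ be the shadow of lane $2j-1$, and let $R_j$ be the shadow of lane $2j$.

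*Attaching the splits.* Take a tile $T$ of ribbon $j$, with local coordinates $[0,L]^2$. Write $A=A_T$, and let $B$ be the set of the other counties in its disc. Draw a left *stub* from $(1,L/2)$ to $(3,L/2)$, and a symmetric right stub. Their shadows $F$ and $F'$ avoid the disc.

Suppose first that $A$ and $B$ are nonempty. Take the graph induced by $F\cup F'$ and the counties meeting $T(3)$. Contract each of $A,B,F,F'$ to a vertex. No single vertex separates $\{A,B\}$ from $\{F,F'\}$, for two reasons.

- The square $T(3)$ minus the disc is connected. The counties meeting it include counties of $F$ and of $F'$, and neighbors of both $A$ and $B$. So deleting $A$ or $B$ leaves a path.
- Prolong the stubs horizontally until they enter $T(6)$. Their shadows give paths from $F$ and from $F'$ to $\{A,B\}$ that share no vertex outside $\{A,B\}$. So deleting any other vertex leaves a path.

By Menger's theorem, disjoint paths link $A$ to one of $F,F'$ and $B$ to the other. From the outer end of the stub linked to $A$, draw a vertical segment to lane $2j-1$. From the outer end of the other stub, draw one to lane $2j$. Add $A$, its path, and the shadows of its stub and segment to $W_j$. Add the corresponding sets for $B$ to $R_j$.

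If one of $A,B$ is empty, attach the other in the same way through the prolonged left stub.

The tracks and the vertical segments are at distance at least $2$ from $T(3)$. Curves assigned to different pieces, including those in neighboring tiles, are at distance at least $2$ from each other. So the pieces remain disjoint and connected.

*Making consecutive pieces adjacent.* In band 1, join lanes $2j-1$ and $2j+1$ by a vertical segment for each $j<m$. Draw it at distance $1$ from the left side if $j$ is odd, and at distance $3$ if $j$ is even. Join consecutive even lanes in the same way at their other ends. Join lanes $2m-1$ and $2m$ in band 1, at distance $7$ from the left side.

These segments have disjoint shadows, and each shadow meets only the two pieces being joined. Within each shadow, take a shortest path between the two pieces and add its interior to one of them. Now consecutive members of $W_1,\dots,W_m,R_m,\dots,R_1$ are adjacent.

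*Assigning the remaining counties.* Every point of the square is within $\rho=(J+4)L$ of a lane. Indeed, it is within $(J+3)L$ of the horizontal line through some track. Every point of that line in the square is within $5$ of the track's own lane or of a turn of another lane.

Cut the square into equal open squares of side between $3\rho$ and $6\rho$. Each meets an assigned county. Process them in four rounds, according to the parities of their two coordinates. Squares in the same round meet disjoint sets of counties. Within the connected set of counties meeting a square, repeatedly give an unassigned county to the piece of an assigned neighbor in that set.

Pieces stay connected, and after four rounds they form a chain. Each round extends a piece by distance $O(\rho)$. So each piece lies within $O(\rho)$ of its lane.

*Proof of Lemma 6.* A lane has fewer than $2q$ axis-parallel segments. Hence each piece has population $O(q\rho/N)=O(J^2L/N)$. This is at most $g$ when $K$ is large.

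Within the discs of the kept rows, $W_j$ consists exactly of the splits $A_T$ of ribbon $j$. The counties outside these discs lie in skipped rows or outside all cores, so they have population $O(1/a)$. Therefore
$$\sum_j\|x(W_j)-u_j\|_1=O(1/a).$$
By Lemmas 9 and 10, for every $z\in\mathcal Z$ some target gives $\sum_j\|x(W_j)-z/m\|_1=O(1/a)$. This is at most $\eta$ when $a$ is large.

All steps take polynomial time, except for the calls to Lemma 2. Each call involves at most $\nu L^2$ counties, which gives the stated running time. ∎

## 5 Two Regions Determine the Seat Share

The same construction shows that the number of districts has little effect on the best seat share. Recall that $\pi^*$ is the largest population of a connected set that blue wins and whose complement is connected or empty.

**Theorem 11.** *For an $\varepsilon$-safe instance with $k\ge2$ that satisfies the hypotheses of Theorem 4,*
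$$\lfloor(\pi^*-\varepsilon)k\rfloor\ \le\ w_{OPT}\ \le\ (\pi^*+\tau/2+\varepsilon)k.$$

*Proof.* Apply Lemma 7 to the union of the winning districts of an optimal plan. The resulting set $W$ is an initial segment of a chain, so it and its complement are connected. Blue wins $W$. Hence $\pi^*$ is defined, and
$$\pi^*\ge\sigma(w_{OPT})-\varepsilon\ge w_{OPT}/k-\tau/2-\varepsilon.$$
Conversely, a set achieving $\pi^*$ is attainable because $k\ge2$. Since $\sigma(k\pi^*)\le\pi^*$, Lemma 7 applies to it with $w=k\pi^*$. ∎

This statement also needs a restriction of the form $k=O(N)$. Let the left three fifths of the grid vote blue and the rest vote red, so that $\pi^*=1$. Take $N$ divisible by $20$, with $k=20N$ and $\tau=\varepsilon=1/10$. The instance is $\varepsilon$-safe. At most $2k/3$ districts are entirely blue, and at most $N$ contain both colors. So $w_{OPT}<3k/4$.

## 6 Conclusion

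On fine maps with safe seats and not too many districts, gerrymandering can be solved almost optimally under both contiguity and population constraints. Three questions remain.

First, can the running time be made polynomial for every crowding? It would suffice to improve Lemma 2.

Second, our hard instances with $k=B\sqrt n$ rely on very narrow victories. For larger $k$, can an algorithm compete with the number of seats that can be won by a fixed margin?

Third, which compactness requirements can be imposed while retaining an approximation scheme? Our districts are long and winding.

## Ethics Statement

This work is theoretical. It measures how much freedom two common districting rules leave to a partisan mapmaker, which bears on whether further rules are needed. Its constants are far too large for drawing actual maps.

## A Finding a Nearly Optimal Split

In this appendix we prove Lemma 2. Discard everything outside $C$. We delete edges to obtain a graph $H'$ of treewidth $O(\log^3(2s))$ that still contains a nearly optimal chord. We then optimize exactly in $H'$. The empty and full splits are checked separately.

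**Selecting light annuli.** Build a tree of cycles with root $C$. The children of a node are the cycles in its open disc whose discs are maximal under inclusion.

The discs of these children have disjoint interiors. Indeed, two cycles whose discs overlap without being nested share at least two vertices. Their union is then 2-connected, and its outer cycle encloses both.

At each node choose a child with the most counties inside it. These choices partition the tree into *heavy paths*. Every downward path meets at most $1+\log s$ heavy paths.

Put $r=\lceil7\log s\rceil+14$ and $b=\lceil(1+\log s)/\delta\rceil$. Omit the root, and cut each heavy path into consecutive *blocks* of $2r+3$ cycles, ignoring a final remainder. From the inside outward, write the cycles of a block as
$$\underbrace{C^-,\dots,D_0}_{r+1},\quad D_1,\quad\underbrace{D_2,\dots,C^+}_{r+1}.$$
Its *annulus* is the region between $C^-$ and $C^+$. Its *zone* is the region between $D_0$ and $D_2$.

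On each heavy path, select the residue class of blocks modulo $b$ whose annuli have the least total $|f|$. This total is at most $1/b$ of the total $|f|$ inside the top cycle of the path. Each county is inside at most $1+\log s$ such top cycles. So the selected annuli have total $|f|$ at most $\delta\sum_v|f(v)|$.

Moreover, for some $\Delta=O(br\log(2s))=O(\log^3(2s))$, every downward path with $\Delta$ nodes contains a whole selected block.

**Deleting edges.** Process the selected blocks in increasing order of the depth of $C^+$. Skip a block that lies in a zone already cleared, as defined below. For any other block, no edge in the closed disc of $C^+$ has yet been deleted.

If there are three vertex-disjoint paths from $D_0$ to $D_2$, choose them to meet these cycles only at their ends, and call them *rails*. They cut the zone into three sectors. In each sector choose a subpath of $D_1$ that crosses it from one rail to the other, and call it a *rung*. *Clear* the zone by deleting all edges in its interior except those of the rails and rungs. The zone now has six faces. If three such paths do not exist, do nothing.

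Call the final graph $H'$. For every selected block that was not skipped, at most three vertices meet all paths of $H'$ from $D_0$ to $D_2$. For a cleared zone, take the ends of the rails on $D_0$. Otherwise use Menger's theorem.

**Linking through a cleared zone.** We claim that for distinct $x_1,x_2$ on $D_0$ and distinct $y_1,y_2$ on $D_2$, the cleared zone contains disjoint paths from $x_1$ to $y_1$ and from $x_2$ to $y_2$.

On a cycle, any two pairs of vertices can be linked by disjoint subpaths in at least one of the two orders. For rails $i$ and $j$, write $i\to j$ if $x_1$ and $x_2$ can be linked along $D_0$ to rails $i$ and $j$ respectively. Every pair of rails gets a direction. So we can number the rails with $1\to2\to3$.

The paths from $x_1,x_2$ can therefore arrive at $D_2$ on rails $(1,2)$. They can also arrive on rails $(2,1)$: start on rails $(2,3)$, and move the second path across the rung from rail 3 to rail 1. Along $D_2$, rails 1 and 2 can be linked to $y_1,y_2$ in some order. One of the two arrivals then gives the required pairing.

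**A nearly optimal chord survives.** Suppose an optimal split is a side of a chord. Let $Z$ be the cycle bounding it, which consists of the chord and a subpath of $C$. Whenever a zone is about to be cleared and $Z$ has an edge in its interior, we modify $Z$ within the current graph.

View the drawing on the sphere. Apply Lemma 1 to the part of $Z$ on or outside $D_2$, with the cycles $C^+,\dots,D_2$. This gives a path $Q^+$ outside $D_2$, with ends on $D_2$, that has the same edges as $Z$ outside $C^+$. There are two cases.

- If $Z$ has no edge inside $C^-$, close $Q^+$ along one of the two subpaths of $D_2$ between its ends. Exactly one choice encloses the counties inside $C^-$. Take the choice that agrees with $Z$.
- Otherwise Lemma 1 gives a chord $Q^-$ of $D_0$ with the same edges as $Z$ inside $C^-$. Link its ends to those of $Q^+$ through the cleared zone. Both pairings are available. They traverse $Q^-$ in opposite directions relative to $Q^+$, so they enclose complementary sets of the counties inside $C^-$. Take the pairing that agrees with $Z$.

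The new cycle avoids the deleted edges and meets $C$ in the same subpath as before. The set it encloses has changed only within the annulus. At the end, $H'$ therefore contains a chord with a side whose value is within $\delta\sum_v|f(v)|$ of optimal.

**The treewidth of $H'$.** A planar graph of treewidth $t$ has a square grid minor of side $\Omega(t)$ [17]. The concentric rings of this grid give disjoint cycles that are nested on the sphere. At least half of them are nested in the plane. Using four central columns as well, we obtain disjoint nested cycles $Z_1,\dots,Z_\ell$, listed from the inside, with $\ell=\Omega(t)$, and four disjoint connected subgraphs that each meet all these cycles.

Suppose $H'$ has such a family with $\ell\ge\Delta+12$. Let $N_i$ be the deepest node of the tree whose closed disc contains $Z_i$. Since $Z_i$ lies in the open disc of $N_{i+1}$, the node $N_i$ is a proper descendant of $N_{i+1}$. So the tree path strictly below $N_{\ell-3}$ and ending at $N_7$ contains a selected block.

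The cycles $Z_1,\dots,Z_7$ lie in the closed disc of this block's cycle $C^-$. They enclose at least seven faces of $H'$, so the block does not lie in a cleared zone and was not skipped. Each of $Z_{\ell-3},\dots,Z_\ell$ has a vertex outside the closed disc of $C^+$.

Any three vertices miss one of the seven inner cycles, one of the four outer cycles, and one of the four connected subgraphs. The union of these three subgraphs contains a path from $D_0$ to $D_2$. This contradicts the separator found above. Hence $H'$ has treewidth $O(\Delta)$.

**Exact optimization.** Following [16], assign a number $\varphi(e)$ to each directed edge of the original graph, with opposite values for opposite directions. Choose the numbers so that the directed edges with a county $v$ on their left sum to $f(v)$. They can be computed from the leaves of a spanning tree of the dual, rooted at the outer face. The sum of $\varphi$ around a counterclockwise cycle is then the value of the set it encloses.

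For each ordered pair of vertices of $C$, the best chord is thus a simple path of maximum $\varphi$-weight between them that avoids the edges and the other vertices of $C$. In a graph of treewidth $t$, the standard dynamic program finds such a path in time $t^{O(t)}$ times a polynomial [8, Chapter 7]. With $t=O(\log^3(2s))$, this proves Lemma 2. ∎
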